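# Existence and Indeterminacy of Stackelberg-Nash-Saddle Equilibria in Hierarchical Nonlinear Differential Games with Independent Multi-Input Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper exact global $C^1$ solutions are constructed for the stationary coupled Hamilton-Jacobi (HJ) equations of a class of hierarchical nonlinear games with disturbance. There are $K\ge3$ decision makers, each with at least $K+2$ inputs. The input and disturbance directions are independent, and the control weights are proportional and nondegenerate. Under a margin condition on the disturbance, every strictly feasible cost vector of a centralized controller is shown to be a uniform limit of equilibrium values. The equilibrium feedbacks are continuous, memoryless and globally stabilizing, and no smallness or genericity of the drift or state costs is needed. Hence Stackelberg-Nash-saddle equilibria exist but are far from unique. With at least three followers and no disturbance, a leader who pays for some follower's effort has an infinite min-max Stackelberg value. The proof uses convex integration.

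## I. Introduction

Dynamic programming reduces optimal control to an HJ equation, and adaptive dynamic programming (ADP) approximates its solution on-line. A nonzero-sum game gives one equation per player, and ADP has been applied to such systems since [3]. Satouri, Kebriaei, Razminia and Yazdanpanah [1] carried the method to a nonlinear version of the hierarchical game of [4], with one leader, $N$ followers and a disturbance.

This approach rests on three premises. The coupled equations should have a classical solution, that solution should single out an equilibrium, and the leader's min-max problem over the followers' reactions [1, Definition 2] should be meaningful. This paper examines all three.

For zero-sum games, local regularity results are available [5]. For nonzero-sum games, existence has been proved in the presence of noise [6]. Deterministic results mainly concern linear-quadratic (LQ) games [2], [7] or a scalar state [8], and the time-dependent system is in general ill-posed [9]. Continua of equilibria are known in scalar models [10]. Cooperative outcomes have been sustained by strategies with memory [11], and universal equilibria have been built with an auxiliary guide [12]. A robust leader in stochastic games is studied in [13]. None of these works gives classical stationary solutions for general nonlinear data in several dimensions.

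The method used here is the convex integration of Nash, Kuiper and Gromov [14]–[16]. Its closest precedent is the construction of non-unique continuous solutions of certain $2\times2$ conservation laws near a constant state [17], where a second harmonic also serves as a corrector. Treating one supporting direction at a time is borrowed from repeated games [18]. In the present problem the residual is large, there is no time variable, and degenerate points cannot be avoided. These difficulties are handled by combining oscillations with thin layers and by a priori gradient bounds.

Under Assumptions A1–A3 below, the contributions are as follows.

- Every strictly feasible cost vector with a disturbance margin is a uniform limit of exact global solutions (Theorem 7).
- With $N\ge2$, infinitely many feedback Stackelberg-Nash-saddle equilibria exist if the plant has a stabilization certificate and the attenuation level is large enough. Without disturbance, the certificate is also necessary, and every $C^1$ centralized cost vector in the admissible class is approximated (Theorem 10).
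- With $N\ge3$, no disturbance, and a leader who pays for some follower's effort, the min-max Stackelberg value is infinite. With disturbance, the worst reaction to a fixed announcement that has a certificate costs at least a multiple of $\gamma$, for large $\gamma$ (Theorem 9).

Section II states the model and Section III the definitions. Section IV contains the results, Section V an example and Section VI the conclusion. The main proof is in the Appendix.

## II. System Model and Problem Formulation

As in [1], the state $x\in\mathbb R^n$ obeys

$$\dot x=f(x)+\sum_{k=1}^N g_k(x)u_k+p(x)\nu+h(x)\omega ,\tag{1}$$

where $u_k\in\mathbb R^{m_k}$ is the control of follower $k$, $\nu$ is that of the leader, and $\omega$ is the disturbance. Player $i$, the leader being $i=N+1$, minimizes the worst case over $\omega$ of

$$\int_0^\infty\Big(Q_i(x)+\sum_{k=1}^N u_k^TR_{ik}u_k+\nu^TS_i\nu-\gamma^2|\omega|^2\Big)dt .\tag{2}$$

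Leadership can be read in two ways, and each leads to a game with $K$ decision makers.

- *Stagewise play.* The leader acts first at each instant. Put $K=N+1$, $u_K=\nu$, $g_K=p$ and $R_{iK}=S_i$. No Hamiltonian contains a product of two players' controls, so a follower's minimizer does not depend on the leader's current action. The feedback Stackelberg equations are therefore those of simultaneous play [2], [19].
- *Commitment.* The leader announces a feedback $\nu(\cdot)$. The $K=N$ followers then play with drift $f+p\nu$ and state costs $Q_i+\nu^TS_i\nu$.

Assumption A1 is in force throughout. Assumptions A2 and A3 refer to the $K$-player game under discussion.

**A1.** All data are continuous, $R_{ii}>0$, $R_{ik}\ge0$, $S_i>0$, and $Q_i\ge\vartheta|x|^2$ with $\vartheta>0$. At the origin, $f=O(|x|)$ and $Q_i=O(|x|^2)$.

**A2.** $K\ge3$, $m_k\ge K+2$ for all $k$, and $G=[g_1,\dots,g_K,h]$ has full column rank everywhere. The disturbance may be absent, in which case $h$ has no columns.

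**A3.** $R_{ik}=\rho_{ik}R_{kk}$, where the matrix $\rho=(\rho_{ik})$ is invertible and has a positive off-diagonal entry in each row.

The last condition says that each player is charged for the effort of some other player. After a linear change of the inputs, $R_{kk}=I$.

For $\xi\in\mathbb R^{K\times n}$ with rows $\xi_i$, define

$$r_i(x,u)=Q_i+\sum_k\rho_{ik}|u_k|^2,\qquad u_k(\xi)=-\tfrac12g_k^T\xi_k,$$

$$L_i(x,\xi,u)=r_i(x,u)+\xi_i\cdot\Big(f+\sum_kg_ku_k\Big)+\frac{|h^T\xi_i|^2}{4\gamma^2},$$

and $H(x,\xi)=L(x,\xi,u(\xi))\in\mathbb R^K$. The coupled HJ equations are

$$H(x,\nabla V(x))=0,\qquad x\in\mathbb R^n.\tag{3}$$

Vector inequalities are componentwise. The vector of ones is $\mathbf 1$, the $k$th unit vector is $\mathbf 1_k$, and $\|\cdot\|$ is the maximum absolute row sum of a matrix.

## III. Preliminary Definitions

**Definition 1 (Admissibility).** A feedback is *admissible* if it is continuous and $O(|x|)$ at the origin. The class $\mathcal V$ consists of the $C^1$ maps whose components are positive definite, radially unbounded, and have gradient $O(|x|)$ at the origin. A map $V\in\mathcal V$ has *margin* $c>0$ if

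$$Q_i-\frac{|h^T\nabla V_i|^2}{4\gamma^2}\ge c|x|^2\quad\text{for all }x\text{ and }i.\tag{4}$$

Without disturbance, (4) is automatic.

**Definition 2 (Regular Equilibrium).** A *regular equilibrium* is a solution $V\in\mathcal V$ of (3) with a positive margin, together with the feedbacks $u_k(\nabla V)$.

**Definition 3 (Strict Feasibility).** A map $V^0\in\mathcal V$ is *strictly feasible* if, for some $c_0>0$ and some admissible $u^*$, it has margin $c_0$ and

$$L(x,\nabla V^0,u^*)=-\rho\,\pi(x),\qquad \pi(x)\ge c_0|x|^2\mathbf 1.\tag{5}$$

Thus $V^0$ is the vector of worst-case costs when a central controller applies $u^*$ and each player $k$ wastes the additional effort $\pi_k$. No incentive condition is imposed on $u^*$.

**Definition 4 (Stabilization Certificate).** A *certificate* consists of an admissible $u^*$, a scalar function $W\in\mathcal V$ and a constant $\kappa\ge0$ such that

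$$\nabla W\cdot\Big(f+\sum_kg_ku_k^*\Big)\le-\sum_ir_i(x,u^*),\qquad |h^T\nabla W|^2\le\kappa^2\min_iQ_i .$$

Every stabilizable LQ game satisfying A1 has a certificate.

**Definition 5 (Min-Max Value, after [1], [2]).** For an admissible announcement $\nu$, the *reaction set* $\mathcal R(\nu)$ is the set of regular equilibria of the followers' game. Let $\bar J(\nu,x_0)$ be the supremum of the leader's cost from $x_0$ over $\mathcal R(\nu)$, over disturbances, and over the resulting trajectories. The *min-max value* is the infimum of $\bar J(\nu,x_0)$ over all $\nu$ with $\mathcal R(\nu)\neq\emptyset$.

## IV. Main Results

### A. Level 2: Followers-Disturbance Game

This subsection treats a general $K$-player game, so that it can also be used for stagewise play. Continuous feedbacks need not give unique trajectories, and the statements below hold for every trajectory. The first one is the standard verification argument.

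**Lemma 6.** Let $V$ be a regular equilibrium, and let all players other than $i$ use their equilibrium feedbacks.

(a) If player $i$ does so too, then for every $\omega\in L^2_{\rm loc}$ the trajectories exist for all time, and the cost of player $i$ on each $[0,T]$ is at most $V_i(x_0)$. For $\omega=0$ the origin is globally asymptotically stable.

(b) Against $\omega_i=h^T\nabla V_i/(2\gamma^2)$, every control of player $i$ with a trajectory on $[0,\infty)$ costs at least $V_i(x_0)$.

*Proof.* If player $i$ applies $\hat u_i$, completing squares in (3) gives

$$\dot V_i+r_i-\gamma^2|\omega|^2=|\hat u_i-u_i(\nabla V)|^2-\gamma^2|\omega-\omega_i|^2.\tag{6}$$

Part (a) follows by integration, since $V_i$ is positive definite and radially unbounded. In (b), the running cost is at least $c|x|^2$ by (4). If the cost is finite, then $x(T_j)\to0$ for some $T_j\to\infty$. Integrating (6) over $[0,T_j]$ proves the claim. ∎

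**Theorem 7.** Assume A1–A3 and let $V^0$ be strictly feasible. For every continuous $\varepsilon:\mathbb R^n\setminus\{0\}\to(0,\infty)$ there is a regular equilibrium $V$ with $|V(x)-V^0(x)|\le\varepsilon(x)$ for all $x\ne0$.

*Proof.* See the Appendix. ∎

Conversely, every regular equilibrium satisfies the identity in (5) with $\pi=0$. Up to strictness, feasibility is therefore the only restriction on limits of equilibrium values.

**Corollary 8.** Assume A1–A3, let $(u^*,W,\kappa)$ be a certificate, and put $t_0=1+2\|\rho^{-1}\|$. If $t\ge t_0$ and $\gamma\ge t\kappa\|\rho\|$, then $V^0=tW\rho\mathbf 1$ is strictly feasible, so regular equilibria exist. Without disturbance, a regular equilibrium exists if and only if a certificate exists.

*Proof.* The bound on $\gamma$ gives $q_i:=|h^T\nabla V_i^0|^2/(4\gamma^2)\le Q_i/4$, hence (4). Put $a=-\nabla W\cdot(f+\sum_k g_ku_k^*)$, so that $a\ge\vartheta|x|^2$ and $0\le r_i+q_i\le2a$. Then

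$$-\rho^{-1}L=ta\mathbf 1-\rho^{-1}(r+q)\ge a\mathbf 1 .$$

Conversely, without disturbance an equilibrium gives a certificate with $W=\sum_iV_i$ and $\kappa=0$. ∎

### B. Level 1: Leader-Disturbance Game

The next theorem places no rank or dimension condition on the leader's input.

**Theorem 9.** Let the $N\ge3$ followers satisfy A2 and A3 with $K=N$. Suppose that $R_{N+1,k}>0$ for some $k$, and let $x_0\ne0$.

(a) Without disturbance, $\bar J(\nu,x_0)=+\infty$ whenever $\mathcal R(\nu)\ne\emptyset$. Hence the min-max value is $+\infty$.

(b) With disturbance, suppose that the followers' game after the announcement $\nu$ has a certificate. Then, for all large $\gamma$, $\mathcal R(\nu)\neq\emptyset$ and $\bar J(\nu,x_0)\ge c\gamma$, where $c>0$ does not depend on $\gamma$.

*Proof.* In both cases the followers' game has a certificate, by Corollary 8 in case (a). For $t\ge t_0$ and $\gamma\ge t\kappa\|\rho\|$, Theorem 7 gives a reaction $V$ with

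$$\tfrac t2W\mathbf 1\le\rho^{-1}V\le\tfrac{3t}2W\mathbf 1 .$$

Take $\omega=0$. Since $V_1$ decreases and $\rho\ge0$, the trajectory stays in the compact set $X=\{W\le3W(x_0)\}$, which does not depend on $t$ or $\gamma$.

Put $\tilde Q_i=Q_i+\nu^TS_i\nu$. Integrating (6) gives

$$V_i(x_0)=\int_0^\infty\Big(\tilde Q_i+\gamma^2|\omega_i|^2+\sum_l\rho_{il}|u_l|^2\Big).$$

On $X$ one has $\gamma^2|\omega_i|^2\le\tilde Q_i\le C_X|x|^2$. Applying row $k$ of $\rho^{-1}$ yields

$$\tfrac t2W(x_0)\le\int_0^\infty\big(|u_k|^2+2\|\rho^{-1}\|C_X|x|^2\big).$$

The right side is at most a fixed multiple of the leader's cost. In (a), let $t\to\infty$. In (b), one may assume $\kappa>0$ and take $t=\gamma/(\kappa\|\rho\|)$. ∎

### C. The Main Hierarchical Game

For stagewise play, Lemma 6 shows that regular equilibria are feedback Stackelberg-Nash-saddle equilibria.

**Theorem 10.** Let $N\ge2$ and assume A1–A3 with $K=N+1$.

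(a) If there is a certificate and $\gamma\ge t_0\kappa\|\rho\|$, then for each $x_0\ne0$ the values $V(x_0)$ of regular equilibria are dense in a nonempty open subset of $\mathbb R^{N+1}$. Without disturbance, a certificate is also necessary for existence.

(b) Let $u^*$ be admissible, and let its cost vector $J\in\mathcal V$ satisfy $L(x,\nabla J,u^*)=0$ and have a positive margin. Suppose either that there is no disturbance, or that the game is LQ with $u^*$ linear and $J$ quadratic. Then for every $\epsilon>0$ there is a regular equilibrium with

$$|V_i-J_i|\le\epsilon J_i\quad\text{on }\mathbb R^n,\qquad i=1,\dots,N+1 .$$

*Proof.* (a) Strict feasibility persists under $C^1$-small perturbations supported in a fixed compact neighborhood of $x_0$ that avoids the origin. Apply Corollary 8 and Theorem 7.

(b) Without disturbance, put $W=(\sum_iJ_i^{-1})^{-1}$ and $W(0)=0$. Then $W\le J_i$ and $\nabla W=\sum_i(W/J_i)^2\nabla J_i$, where the weights have sum in $[1/K,1]$. Hence $W\in\mathcal V$, and $\dot W\le-\vartheta|x|^2/K$ under $u^*$. So $J+tW\rho\mathbf 1$ is strictly feasible for every $t>0$.

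In the LQ case, let $A_i$ be the closed-loop matrix under $u^*$ and $\omega=h^T\nabla J_i/(2\gamma^2)$. By (4), $J_i$ is a strict Lyapunov function for $A_i$. Choose a quadratic $W_i$ with $\nabla W_i\cdot A_ix=-(\rho\mathbf 1)_i|x|^2$. For $V^0_i=J_i+tW_i$,

$$L(x,\nabla V^0,u^*)=-t|x|^2\rho\mathbf 1+O(t^2|x|^2),$$

so $V^0$ is strictly feasible for small $t>0$. In both cases, apply Theorem 7 with $t$ small. ∎

In particular, without disturbance, the infimum of the leader's cost over equilibria equals its infimum over all admissible centralized feedbacks with cost vector in $\mathcal V$.

**Remark 11.** The value functions above do not depend on the leader's current action. The map $\Xi$ of [1, Lemma 6] therefore vanishes, and the contraction condition of that lemma holds. The condition determines the leader's action for given critics, but it does not make the equilibrium unique.

Moreover, polynomials are $C^1$-dense on compact sets. On any compact set, every strictly feasible $V^0$ is thus a uniform limit of polynomial critics whose Bellman errors tend to zero *uniformly*. This differs from the failure in [20], where large errors are hidden near kinks.

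## V. Example

Take three followers and a leader, with $\dot x_k=u_k\in\mathbb R^6$ for $k=1,\dots,4$. Let $Q_i=|x|^2$ and $\rho_{ik}=1/9$ for $i\ne k$. Assumptions A1–A3 hold for both readings of the game. Costs are evaluated at a state with all $|x_k|=1$.

If the leader uses $u_4=-x_4$ and the followers use $u_k=-\lambda x_k$, the leader pays

$$1+\frac{3}{2\lambda}+\frac\lambda6 .$$

The coupled Riccati equations have a solution with $\lambda=1$, which costs $8/3$. The leader's centralized optimum is $2$, attained at $\lambda=3$. By Theorem 10, its equilibrium costs are dense in $[2,\infty)$. By Theorem 9, its min-max value is infinite.

Now add a scalar state with $\dot x_5=-2x_5+\omega$, and add to the dynamics any continuous vector field of norm at most $|x|$. Then $u_k^*=-2x_k$, $W=5|x|^2$ and $\kappa=10$ form a certificate. Since $\|\rho\|=4/3$ and $t_0<4$, infinitely many global equilibria exist for every $\gamma\ge54$.

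## VI. Conclusion

For the class A1–A3, the coupled HJ equations have global classical solutions near every strictly feasible cost vector. This supplies the existence premise of ADP for that class. It also shows that the equations do not select an equilibrium, and that the leader's min-max problem can have no finite value.

The feedbacks are only shown to be continuous. Single-input players, including those in the simulation of [1], and matched disturbances are not covered. Whether the min-max value can be finite at a fixed attenuation level is left for future work.

## Appendix: Proof of Theorem 7

Replacing $h$ by $h/\gamma$, assume $\gamma=1$. The matrix with rows $b_i\eta$ is written $b\otimes\eta$. For a function $P(x,\xi)$, the linear and quadratic terms of its Taylor expansion in $\xi$ are $P'\Delta$ and $P^{(2)}(\Delta)$.

After two general lemmas, the proof has three steps. Step 1 localizes the problem, Step 2 moves $-H$ into the cone $\{\rho\pi:\pi>0\}$, and Step 3 reduces it to zero.

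### A. Two Perturbation Lemmas

**Lemma 12 (Thin layers).** Let $\Omega\subset\mathbb R^n$ be open and let $\varepsilon>0$ be continuous on $\Omega$. Attach to each $x_0\in\Omega$ a matrix $Z(x_0)$ of rank at most one and an open neighborhood $O(x_0)\Subset\Omega$. Then there are points $x_\alpha$, smooth functions $\beta_\alpha\ge0$ with locally finite supports contained in $O(x_\alpha)$, and a smooth $\psi:\Omega\to\mathbb R^K$, such that

$$\beta:=\sum_\alpha\beta_\alpha\le n(n+1),\qquad|\psi|+\Big|\nabla\psi-\sum_\alpha\beta_\alpha Z(x_\alpha)\Big|\le\varepsilon .$$

Moreover, each connected component of $\{\beta<1\}$ has its closure in some $O(x_\alpha)$.

*Proof.* Since $\Omega$ has covering dimension at most $n$, there is a locally finite open cover by sets $O_\alpha\subset O(x_\alpha)$, with each point in at most $n+1$ of them. Choose compact sets $X_\alpha\subset O_\alpha$ covering $\Omega$, and $\chi_\alpha\in C_c^\infty(O_\alpha;[0,1])$ equal to one near $X_\alpha$.

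Write $Z(x_\alpha)=b\otimes\eta$, and choose a basis $\eta_1,\dots,\eta_n$ of $\mathbb R^n$ consisting of vectors close to $\eta$. Let $\phi:\mathbb R\to[0,1]$ be smooth and 1-periodic, with $\phi(0)=1$ and small mean $\bar\phi$. Let $\Phi$ be a periodic primitive of $\phi-\bar\phi$. Set

$$\psi_\alpha=\lambda^{-1}\chi_\alpha\sum_j\Phi(\lambda\eta_j\cdot x)\,b,\qquad\beta_\alpha=\chi_\alpha\sum_j\phi(\lambda\eta_j\cdot x).$$

For suitable $\eta_j$ and $\phi$ and large $\lambda$, one has $|\psi_\alpha|+|\nabla\psi_\alpha-\beta_\alpha Z(x_\alpha)|\le\varepsilon/(n+1)$. Put $\psi=\sum_\alpha\psi_\alpha$.

The hyperplanes $\lambda\eta_j\cdot x\in\mathbb Z$ cut space into parallelepipeds. For large $\lambda$, those meeting $X_\alpha$ lie in $\{\chi_\alpha=1\}$, so $\beta\ge1$ on their boundaries. Each component of $\{\beta<1\}$ meets some $X_\alpha$ and is therefore confined to one such parallelepiped. ∎

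Let $\Omega\subset\mathbb R^n\setminus\{0\}$ be open. A *gauge* consists of a continuous function $s(x,D)\ge0$ on a relatively closed set $\mathcal S\subset\Omega\times\mathbb R^K$, a continuous unit vector $\mu(x,D)$ on $\{s>0\}$, and a continuous $\varrho(x)>0$. It is required that, whenever $s=s(x,D)>0$,

$$\sigma:=\mu\cdot Y-\frac{|Y|^2}{2\varrho s}\ge0\ \Longrightarrow\ (x,D-Y)\in\mathcal S\ \text{ and }\ s(x,D-Y)\le s-\sigma.\tag{7}$$

Both $s$ and $\mu$ are evaluated at $D=-H(x,\xi)$. A *barrier* is a function $P(x,\xi)$ that is continuous together with its first two $\xi$-derivatives.

**Lemma 13 (Descent).** Fix a gauge, finitely many barriers, and $\bar V\in C^1(\Omega;\mathbb R^K)$ with $(x,-H(x,\nabla\bar V))\in\mathcal S$. Let $\bar s$ and $\bar P$ denote values at $\xi=\nabla\bar V(x)$, and put

$$\mathcal K=\{(x,\xi):\ (x,-H)\in\mathcal S,\ \ s\le\bar s,\ \ P+7s\le\bar P+7\bar s\text{ for each barrier}\}.$$

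Suppose that at each point of $\mathcal K$ with $s>0$ there are a rank-one matrix $Z$ and vectors $e,\eta\in\mathbb R^n$, $a_1,a_2,a_3\in\mathbb R^K$ such that, for each barrier:

(i) $\mu\cdot H'Z=1$ and $P'Z\le1$.

(ii) $H'(a\otimes e)=0$ and $P'(a\otimes e)=0$ for all $a\in\mathbb R^K$.

(iii) For all $\chi\in[0,1]$ and $\theta\in\mathbb R$, the vector $A=\chi(a_1\cos\theta+a_2\sin\theta)-\chi^2a_3\cos2\theta$ satisfies

$$\mu\cdot\big[H'(A\otimes\eta)+H^{(2)}(A\otimes e)\big]=\chi^2,\qquad P'(A\otimes\eta)+P^{(2)}(A\otimes e)\le1 .$$

Suppose also that $\mathcal K$ and these data are bounded over compact subsets of $\Omega$. Then for every continuous $\varepsilon>0$ there is $V\in C^1(\Omega;\mathbb R^K)$ with $|V-\bar V|\le\varepsilon$, $(x,\nabla V)\in\mathcal K$ and $s\equiv0$. Moreover, $V=\bar V$ wherever $\bar s=0$.

*Proof.* Fix a small continuous function $t:\Omega\to(0,1)$, specified below. Let $V$ be any $C^1$ map with $(x,\nabla V)\in\mathcal K$. Put $\tau=ts$ and $\Omega'=\{s>0\}$.

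For $x_0\in\Omega'$, take the data at $(x_0,\nabla V(x_0))$. Choose $O(x_0)\Subset\Omega'$ of diameter less than $\frac12\min\{1,\operatorname{dist}(x_0,\partial\Omega)\}$. Shrink it until $\tau$, $\mu$, and the first two $\xi$-derivatives of $H$ and of the barriers, evaluated along $\nabla V$, vary on it by less than $\tau(x_0)^2$. Apply Lemma 12 on $\Omega'$ to the matrices $\tau Z$, obtaining $\psi$ and $\beta$.

Let $\chi\in[0,1]$ be a smooth function of $\beta$, equal to one for $\beta\le1/2$ and to zero for $\beta\ge3/4$. On each component of $\{\beta<1\}$, freeze $\tau$ and the data at a point $x_\alpha$ whose neighborhood contains the component, and set

$$\hat\psi=\frac{\sqrt\tau}{\lambda}\Big[\chi(a_1\sin\theta-a_2\cos\theta)-\tfrac12\chi^2a_3\sin2\theta\Big],\qquad\theta=\lambda(e+\sqrt\tau\,\eta)\cdot x .$$

These pieces have disjoint compact supports. They are locally finite, because the components form a disjoint open cover of the closed set $\{\beta\le3/4\}$. Take $\lambda$ large on each component and the tolerance in Lemma 12 small. Then $\psi+\hat\psi$ is as small as desired, and

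$$\nabla(\psi+\hat\psi)=\sum_\alpha\beta_\alpha\tau(x_\alpha)Z(x_\alpha)+\sqrt\tau\,A\otimes e+\tau A\otimes\eta+O(\tau^2).$$

Let $Y$ and $\delta P$ be the resulting increments of $H$ and $P$. Put $y=\beta+\chi^2$, so that $y\ge1/2$ on $\Omega'$. By (ii), the terms of order $\sqrt\tau$ vanish. Taylor's formula with (i) and (iii) gives

$$Y=O(\tau),\qquad\mu\cdot Y=\tau(y+o(1)),\qquad\delta P\le\tau(y+1+o(1)).$$

Also $|Y|^2/(2\varrho s)=O(t\tau)$. These estimates, as $t\to0$, are uniform on compact subsets of $\Omega$ and independent of $V$. Hence $t$ can be fixed once and for all so that $\sigma\ge\tau(y-\frac14)$ in (7) and $\delta P\le\tau(y+\frac54)$.

Since $y+\frac54\le7(y-\frac14)$, the new gradient stays in $\mathcal K$. The new gauge is at most $(1-t/4)s$.

Require also $|\psi+\hat\psi|\le\operatorname{dist}(x,\partial\Omega')^2$. Its gradient is $O(\sqrt s)$, so its extension by zero is $C^1$ on $\Omega$. Now iterate from $\bar V$, changing $V$ by at most $2^{-j}\varepsilon$ at step $j\ge1$. Then $s_j\le(1-t/4)^j\bar s$, and the gradient increments are $O(\sqrt{s_j})$ locally uniformly. The sequence converges in $C^1_{\rm loc}(\Omega)$ to the required map. ∎

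### B. Notation and Basic Identities

The formulas for $L$ and $H$ are unchanged when $\xi,f,u$ are divided by $|x|$ and $Q,L,H,\pi$ by $|x|^2$. From now on, all pointwise statements are written in these units. Gauges and barriers scale like $H$, so $P(\xi)$ stands for $|x|^2P(\xi/|x|)$. Conditions (i)–(iii) return to the original units on dividing $Z$ and $\eta$ by $|x|$.

The letter $C$ denotes a positive continuous function on all of $\mathbb R^n$, hence one that is bounded near the origin. It may change from line to line and never depends on $\xi$ or $\mu$. In particular, $|f|,|u^*|,|\nabla V^0|,Q_i\le C$.

Write $f=f^\perp+\sum_kg_kf_k+hf_0$, where $\perp$ denotes the component orthogonal to the range of $G$. With $u=u(\xi)$, put

$$v_k=f_k+u_k,\qquad z_i=h^T\xi_i,\qquad\zeta_i=f_0+\tfrac12z_i,\qquad c_{ik}=g_k^T\xi_i+2\rho_{ik}u_k,$$

$$F_i=f^\perp+\sum_kg_kv_k+h\zeta_i,\qquad\bar c_k=\sum_i\mu_ic_{ik},\qquad w=\rho^T\mu .$$

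Note that $c_{kk}=0$. For $y=(y_1,\dots,y_K)$, let $E(y)$ be the vector in the range of $G$ with $g_k^TE(y)=y_k$ and $h^TE(y)=0$. Blocks of $y$ that are not specified are zero. For every $\mu\in\mathbb R^K$, differentiation gives

$$\mu\cdot H'(a\otimes\eta)=\sum_ia_i\big(\mu_iF_i-\tfrac12g_i\bar c_i\big)\cdot\eta,\tag{8}$$

$$\mu\cdot H^{(2)}(a\otimes E(y))=\tfrac14\sum_kw_ka_k^2|y_k|^2-\tfrac12(\mu\cdot a)\sum_ka_k|y_k|^2.\tag{9}$$

The size of $\xi$ is measured by

$$\Lambda^2=1+\sum_k|v_k|^2+\sum_{i,k}|c_{ik}|^2+\sum_i\big(|z_i|^2+|\xi_i^\perp|^2\big),$$

which is comparable to $1+|\xi|^2$ up to a factor $C$. It satisfies

$$|(\log\Lambda^2)'\Delta|\le C|\Delta|/\Lambda,\qquad(\log\Lambda^2)^{(2)}(\Delta)\le C|\Delta|^2/\Lambda^2.\tag{10}$$

Call $y_k$ *free* if it is orthogonal to $v_k$ and to all $c_{ik}$ with $i\ne k$. Since $m_k\ge K+2$, there is a free unit vector orthogonal to any one further vector. If all blocks of $y$ are free, then $e=E(y)$ satisfies $H'(a\otimes e)=0$ and $(\Lambda^2)'(a\otimes e)=0$ for all $a$.

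Assume without loss of generality that $\varepsilon\le\frac12\min_iV_i^0$. Each of the three steps changes the map by at most $\varepsilon/3$.

### C. Step 1: Localization

Put $v_k^*=f_k+u_k^*$ and $|v^*|_\infty=\max_k|v_k^*|$. By (5), there is $\sigma_0=1/C$ such that

$$-\rho^{-1}L(x,\nabla V^0,u)\ge\tfrac34c_0\mathbf 1\quad\text{whenever }|u-u^*|_\infty\le3\sigma_0.\tag{11}$$

Choose $\epsilon>0$ so small that the vectors $b^k=\rho(\mathbf 1_k+\epsilon\mathbf 1)$ satisfy $1\le b_k^k<2$. Define $\Delta(y)=\sum_kb^k\otimes E(y_k)$. For every $u$,

$$L(x,\nabla V^0+\Delta(y),u)=L(x,\nabla V^0,u)+\sum_k\big(y_k\cdot(f_k+u_k)\big)b^k.\tag{12}$$

At $\xi=\nabla V^0+\Delta(y)$ one has $u_k(\xi)=u_k^*-\frac12b_k^ky_k+O(C)$. Substitution in (12) gives

$$-\rho^{-1}H=\pi-\sum_k(y_k\cdot v_k^*)(\mathbf 1_k+\epsilon\mathbf 1)+\sum_kb_k^k|y_k|^2\Big[\big(\tfrac12-\tfrac14b_k^k\big)\mathbf 1_k+\tfrac\epsilon2\mathbf 1\Big]+O\big(C(1+|y|)\big).$$

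The last two terms together are at least $-C\mathbf 1$, whatever $y$ is. Hence there is a positive continuous $M\le C$ such that

$$y_k\cdot v_k^*\le0\ \text{ for all }k,\quad\sum_ky_k\cdot v_k^*\le-\frac M4\quad\Longrightarrow\quad-\rho^{-1}H\ge c_0\mathbf 1.\tag{13}$$

If $|v^*(x_0)|_\infty\le\sigma_0$, set $Z(x_0)=0$. Otherwise choose $k$ with $|v_k^*|>\sigma_0$, and let $Z(x_0)=\Delta(y)$ with the single block $y_k=-Mv_k^*/|v_k^*|^2$. Choose $O(x_0)$ so small that on it $v^*$ varies by less than $\sigma_0/8$, and $\sigma_0$ and $M$ vary by less than one percent.

Apply Lemma 12 on $\mathbb R^n\setminus\{0\}$. Put $V^1=V^0+\psi$, and let $\beta^+$ be the sum of those $\beta_\alpha$ with $Z(x_\alpha)\ne0$. Let $y^\alpha$ be the vector $y$ chosen at $x_\alpha$, or zero. By shrinking the neighborhoods and the tolerance, $\nabla V^1$ is made as close as desired to $\nabla V^0+\Delta(\sum_\alpha\beta_\alpha y^\alpha)$. Thus $|\nabla V^1|\le C$, the margin is at least $3c_0/4$, and (13) gives

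$$-\rho^{-1}H(x,\nabla V^1)\ge\tfrac12c_0\mathbf 1\quad\text{where }\beta^+\ge\tfrac12.\tag{14}$$

On each component of $\Omega=\{\beta^+<1\}$, define a constant vector $\tilde v$ as follows.

- If the component lies in $\{|v^*|_\infty<3\sigma_0\}$, take $\tilde v=0$.
- Otherwise it contains a point with $|v^*|_\infty\ge3\sigma_0$. Note that $\beta^+=\beta$ wherever $|v^*|_\infty\ge2\sigma_0$. The component of $\{\beta<1\}$ through that point has closure in some $O(x_\alpha)$, on which $\beta^+=\beta$. The two components therefore coincide. Choose $\tilde v$ with $|\tilde v_k-v_k^*(x_\alpha)|\le\sigma_0(x_\alpha)/4\le|\tilde v_k|$ for all $k$.

Put $\tilde u_k=\tilde v_k-f_k$. In both cases $|\tilde u-u^*|_\infty\le3\sigma_0$, and $y_k^\alpha\cdot\tilde v_k\le0$ for every $\alpha$ with $\beta_\alpha(x)>0$. By (11) and (12), on $\Omega$,

$$-\rho^{-1}L(x,\nabla V^1,\tilde u)\ge\tfrac12c_0\mathbf 1,\qquad|\tilde v_k|\le C|\tilde v_l|\ \text{ for all }k,l.\tag{15}$$

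### D. Step 2: Entering the Cone

Lemma 13 is applied on $\Omega$ with $\bar V=V^1$. Let $s$ be the distance from $D$ to the closed convex set

$$\mathcal T=\{\rho\pi:\ \pi\ge\tfrac14c_0\mathbf 1\},$$

and let $\mu$ be the unit vector from the nearest point of $\mathcal T$ to $D$. Then $w\le0$ and $\bar s\le C$. Property (7) holds with $\varrho=1$, because

$$|a\mu-Y|\le a-\mu\cdot Y+\frac{|Y|^2}{2a}\qquad(a>0).\tag{16}$$

Put $\tilde F=f+\sum_kg_k\tilde u_k$, $\delta=\tilde u-u(\xi)$ and $\Gamma=1+|\delta|$. The barriers are

$$P_0=C_0\sum_i\Big(|(\xi_i-\nabla V_i^1)\cdot\tilde F|^2+|h^T(\xi_i-\nabla V_i^1)|^2\Big),$$

$$P_1=C_1^{-1}\log(1+|\delta|^2),\qquad P_2=C_2^{-1}\log\Lambda^2,$$

where $C_0,C_1,C_2$ are functions of type $C$, chosen in this order.

On $\mathcal K$ one has $P_0\le7\bar s$. By (15), a large $C_0$ therefore ensures a margin of at least $c_0/2$ and $-\rho^{-1}L(x,\xi,\tilde u)\ge\frac13c_0\mathbf 1$. So the ball about $-L(x,\xi,\tilde u)$ of some fixed radius $d_0>0$ lies in $\mathcal T$. At points of $\mathcal K$ with $s>0$, this gives

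$$d_0\le\mu\cdot\big(L(x,\xi,\tilde u)-H\big)=\sum_k\big(\bar c_k\cdot\delta_k+w_k|\delta_k|^2\big)\le\sum_k\bar c_k\cdot\delta_k .$$

Let $k$ maximize $|\bar c_k|$, let $j$ maximize $|\mu_j|$ among $j\ne k$, and let $l$ be a third index. Since $c_{kk}=0$, one has $|\bar c_k|\le C|\mu_j|\Lambda$. Therefore

$$|\bar c_k|^{-1}\le C\Gamma,\qquad|\mu_j|^{-1}\le C\Lambda\Gamma .$$

*The matrix $Z$.* Put $b=\mathbf 1_k-(\mu_k/\mu_j)\mathbf 1_j$ and $\eta_0=E(y)$, where

$$y_k=-\frac{2\bar c_k}{|\bar c_k|^2},\qquad y_l=-\frac{y_k\cdot\tilde v_k}{|\tilde v_l|^2}\,\tilde v_l ,$$

and $y_l=0$ if $\tilde v=0$. Then $\eta_0\cdot\tilde F=0$, $\mu\cdot b=0$ and $b_l=0$. Moreover, $|b|\le C\Lambda\Gamma$, and (15) gives $|y|\le C/|\bar c_k|\le C\Gamma$. By (8),

$$\ell(a):=\mu\cdot H'(a\otimes\eta_0)=-(\delta\cdot y)(\mu\cdot a)+a_k-\tfrac12a_l\,\bar c_l\cdot y_l .$$

Thus $\ell(b)=1$, and $Z=b\otimes\eta_0$ satisfies $\mu\cdot H'Z=1$.

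*The oscillation.* Let $e=E(y_l')$, where $y_l'$ is a free unit vector orthogonal to $\tilde v_l$. Then $e\cdot\tilde F=0$ and $y_l'\cdot\delta_l=0$, so (ii) holds.

Since $\max(|\mu_j|,|\mu_k|)\ge K^{-1/2}$, there is a vector $a^0$ with $|a^0|\le C$, $a_l^0=1$ and $\mu\cdot a^0=w_l/2-4$. Put $T=1+|\ell(a^0)|$, so that $T\le C\Gamma^2$, and take

$$a_1=a^0-\ell(a^0)b,\qquad a_2=0,\qquad a_3=Tb,\qquad\eta=\eta_0/T .$$

For this $e$, the form (9) depends only on $a_l$ and $\mu\cdot a$, and it equals $2$ at $a^0$. Also $\ell(a_1)=0$. Hence

$$\mu\cdot\big[H'(A\otimes\eta)+H^{(2)}(A\otimes e)\big]=-\chi^2\cos2\theta+2\chi^2\cos^2\theta=\chi^2 .$$

*The barriers.* The function $P_0$ is constant along all these directions.

Only the components $k$ and $l$ of $b$ and $A$ affect $u(\xi)$, and $|A_k|\le CT$, $|A_l|\le1$. So $Z$ and $A\otimes\eta$ change $\delta$ by at most $C\Gamma$, while $A\otimes e$ changes it by at most $1/2$. Conditions (i) and (iii) therefore hold for $P_1$ when $C_1$ is large. It follows that $\Gamma\le C$ on $\mathcal K$.

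Consequently, $|Z|$, $|A\otimes\eta|$ and $|A\otimes e|$ are at most $C\Lambda$. By (10), the conditions hold for $P_2$ when $C_2$ is large. Then $\Lambda\le C$ on $\mathcal K$, so $\mathcal K$ and all the data are locally bounded.

Lemma 13 now gives a map $V^2$. By (14), it equals $V^1$ where $\beta^+\ge1/2$, so it extends by $V^1$ to a $C^1$ map on $\mathbb R^n\setminus\{0\}$. Everywhere on this set, $-H(x,\nabla V^2)\in\mathcal T$, $|\nabla V^2|\le C$, and the margin is at least $c_0/2$.

### E. Step 3: Removing the Residual

Lemma 13 is now applied on $\mathbb R^n\setminus\{0\}$ with $\bar V=V^2$.

*The gauge.* Put $\bar D=-H(x,\nabla V^2)$ and $d=\bar D/(2|\bar D|)$. Choose $\varrho=1/C\le1/4$ so that $\rho^{-1}D\ge\mathbf 1/C$ whenever $|D-d|\le\varrho$. Let $\mathcal S$ consist of those $(x,D)$ with $|D-sd|\le\varrho s$ for some $s\ge0$. Let $s(x,D)$ be the least such $s$, and put $\mu=(D-sd)/(\varrho s)$.

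The number $s$ is the smaller root of

$$(|d|^2-\varrho^2)s^2-2(D\cdot d)s+|D|^2=0 .$$

It is therefore continuous, and $\varrho\,\mu\cdot D=D\cdot d-(|d|^2-\varrho^2)s\ge0$. Also $\bar s\le2|\bar D|\le C$. Property (7) follows from (16), since

$$|D-Y-(s-\sigma)d|\le\varrho s-\sigma+\sigma/2\le\varrho(s-\sigma).$$

On $\mathcal S$ one has $H\le0$. The inequality $\mu\cdot D\ge0$ reads $w\cdot\rho^{-1}(d+\varrho\mu)\ge0$. Since $|w|$ is bounded below and $\rho\ge0$, it implies

$$\max_kw_k\ge1/C,\qquad\max_j\mu_j\ge1/C.\tag{17}$$

The barriers are $C_3|z_i|^2$ for $i=1,\dots,K$, and $C_4^{-1}\log\Lambda^2$. A large $C_3$ keeps the margin at least $c_0/4$ on $\mathcal K$.

*The matrix $Z$.* Consider the matrices $\mathbf 1_i\otimes\eta$ for which $|\eta|\le1$ and $h^T\eta$ is a nonpositive multiple of $z_i$. To first order, none of them increases any of $|z_1|^2,\dots,|z_K|^2$. Let $m\ge0$ be the largest value of $\mu\cdot H'$ on these matrices. By (8) and A2,

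$$|\mu_i||f^\perp|+\sum_{k\ne i}|\mu_i||v_k|+\big|\mu_iv_i-\tfrac12\bar c_i\big|\le Cm,\qquad-\mu_iz_i\cdot\zeta_i\le Cm|z_i|.\tag{18}$$

Take $j$ with $\mu_j\ge1/C$. By definition,

$$H_j=Q_j-\tfrac14|z_j|^2+\sum_k\rho_{jk}|u_k|^2+\xi_j\cdot f^\perp+\sum_k(g_k^T\xi_j)\cdot v_k+z_j\cdot\zeta_j .$$

The two terms with $k=j$ have sum $|u_j|^2-2u_j\cdot v_j\ge-|v_j|^2$. The margin and (18) thus give

$$0\ge H_j\ge c_0/4-|v_j|^2-Cm\Lambda .$$

A second use of (18) gives

$$\mu_j|v_j|^2\le Cm|v_j|+\tfrac12\sum_{i\ne j}|c_{ij}|\,|\mu_i||v_j|\le Cm\Lambda .$$

Together these yield $m\ge1/(C\Lambda)$. Rescaling a maximizer produces $Z$ with $\mu\cdot H'Z=1$ and $|Z|\le C\Lambda$.

*The oscillation.* There are distinct indices $k,j$ with $w_k\ge1/C$ and $|\mu_j|\ge1/C$. To see this, take $k$ from (17). If all other components of $\mu$ are sufficiently small, then $\mu$ is close to $\mathbf 1_k$. By A3 there is $k'\ne k$ with $\rho_{kk'}>0$, so $w_{k'}\ge\rho_{kk'}/2$, and the pair $(k',k)$ serves instead.

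Let $l$ be a third index. Take $e=E(y)$ with two free blocks, of lengths $|y_k|=1$ and $|y_l|=B$. For $(q_1,q_2)\in\mathbb R^2$, let $a$ be the vector supported on $\{j,k,l\}$ with

$$a_k=q_1,\qquad a_l=(q_2-q_1)/B^2,\qquad\mu\cdot a=-2q_2 .$$

On this plane, the form (9) equals

$$\tfrac14w_kq_1^2+q_2^2+\frac{w_l}{4B^2}(q_2-q_1)^2 .$$

For a suitable $B\le C$, this is at least $(q_1^2+q_2^2)/C$. Let $a_1,a_2$ be a basis of the plane that is orthonormal for this form, and take $a_3=0$ and $\eta=0$. These data are bounded by $C$, satisfy (ii) and the equality in (iii), and leave every $z_i$ unchanged.

By (10), the conditions on the last barrier hold when $C_4$ is large. Then $\Lambda\le C$ on $\mathcal K$, so Lemma 13 applies. It gives a map $V$ with $s\equiv0$, that is, $H(x,\nabla V)=0$ for $x\ne0$.

In the original units, $|\nabla V|\le C|x|$ and $|V-V^0|\le\varepsilon\le\frac12\min_iV_i^0$. Setting $V(0)=0$ therefore gives an element of $\mathcal V$ that solves (3) on $\mathbb R^n$ with margin $c_0/4$. ∎
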